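\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1. }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\rem}[1]{\par\medskip\noindent{\bf Remark} {\em (#1).} }
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}

\begin{document}
\title{Correction theorems and Kashin's representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At most $k=\|x\|_2^2/M^2$ coefficients of a vector $x$ in a tight frame can exceed a threshold $M$. We ask how many coefficients must be altered to bring all of them down to $M$ while still representing $x$. For a random frame the answer is larger than the dimension. We show that frames of bounded redundancy can achieve a dimension-free bound $O(\sigma(k))$, where $\sigma(k)/k$ is nondecreasing, if and only if $\sum_k 1/\sigma(k)<\infty$. For a frame designed for one value of $k$, not too close to the dimension, the optimal number is of order $k\log k$.
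\end{abstract}

\begin{IEEEkeywords}
Tight frames, Kashin's representations, correction theorems, Kolmogorov widths
\end{IEEEkeywords}

\section{Introduction}

A scalar quantizer covers a bounded range, and it clips any coefficient that falls outside. Redundancy gives a way to avoid this loss. Let $(u_i)_{i=1}^N$ be a tight frame in $\C^n$, so that
\begin{equation}\label{frame}
x=\sum_{i=1}^N b_iu_i,\qquad b_i=\langle x,u_i\rangle .
\end{equation}
When $N>n$, many other sequences $(a_i)$ represent the same vector. By Kashin's theorem \cite{K,GG}, there are frames of any fixed redundancy $N/n>1$ for which one can always achieve
$$
\max_i|a_i|\le \frac{K}{\sqrt N}\|x\|_2
$$
with $K$ independent of $n$. Lyubarskii and Vershynin \cite{LV} called such expansions {\em Kashin's representations of level $K$}. For frames that obey an uncertainty principle, they obtained them from \eqref{frame} by repeated truncation. Other algorithms and applications can be found in \cite{SGYB,CRKO}.

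The first step of the algorithm in \cite{LV} is very economical. By Parseval's identity, truncation at $M$ touches at most
$$
k=\|x\|_2^2/M^2
$$
coefficients. However, it damages $x$, and the later steps, which repair the damage, rewrite the whole sequence. This suggests a question.

\smallskip
{\em How many frame coefficients have to be changed in order to make all of them at most $M$, if the vector itself must stay the same?}
\smallskip

The question is in the spirit of Men'shov's correction theorem, in which a function is improved by changing it on a small set; see \cite{Ki}. We know of no earlier treatment for frames. It is not clear at first that any bound depending only on $k$ is possible. Our results are these.

(a) Such bounds exist, and they are described by a convergence test. Frames of bounded redundancy can guarantee $O(\sigma(k))$ changes precisely when $\sum 1/\sigma(k)$ converges. In that case any redundancy above $1$ is enough.

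(b) If $k$ is known in advance, the best frame needs about $k\log k$ changes. We prove this for $k$ up to $N/(\log^2N\log\log N)$. Above this value our estimates leave a gap.

(c) In the same frames, a typical vector has a Kashin's representation of constant level $K$ that keeps all but a fraction $e^{-cK^2}$ of its frame coefficients.

Section~\ref{s:corr} contains the definitions and the main statements. In Section~\ref{s:comp} we construct the frames and give the correction algorithm. Section~\ref{s:low} proves the lower bounds, which hold for all tight frames and all ways of correcting.

\section{Corrections of frame representations}\label{s:corr}

\subsection{The correction function}

We identify a tight frame with the $n\times N$ matrix $U$ whose columns are the $u_i$. Thus $UU^*=I$, and the frame coefficients of $x$ form the vector $b=U^*x$. For $N>n$ put
$$
\nu=1-\frac nN,\qquad \gamma=\frac1\nu\log\frac2\nu .
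$$
The letters $C,c$ denote positive absolute constants, which may vary from line to line. Dependence on a parameter is shown by a subscript.

\begin{definition}
An {\em $M$-correction} of $x$ is a vector $a\in\C^N$ with $Ua=x$ and $\|a\|_\infty\le M$. Its {\em size} is the number of indices $i$ with $a_i\ne\langle x,u_i\rangle$.

For real $k\ge1$, let $s_U(k)$ be the least $s$ such that every $x$ with $\|x\|_2^2\le k$ has a $1$-correction of size at most $s$. If some such $x$ has no $1$-correction, put $s_U(k)=\infty$.
\end{definition}

By homogeneity, $s_U(N/K^2)$ is the number of changes needed to pass from frame representations to Kashin's representations of level $K$. Kashin's theorem only says that it can be finite. For the usual examples it is large as soon as there is anything to correct.

\begin{observation}[Generic frames]
If any $n$ of the vectors $u_i$ are linearly independent, then $s_U(k)>n$ for all $k>N/n$.
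\end{observation}

\begin{pf}
Since $\sum\|u_i\|_2^2=n$, some $u_i$ has $\|u_i\|_2^2\ge n/N$. For $x=\sqrt k\,u_i/\|u_i\|_2$ we get $|b_i|>1$. If $a$ is a $1$-correction, then $a-b$ is a nontrivial linear relation among the frame vectors. It therefore has more than $n$ nonzero entries.
\end{pf}

This applies almost surely to random orthogonal frames. It also applies to all partial Fourier frames of prime length \cite{T}.

\subsection{The optimal number of changes}

Call $\sigma:[1,\infty)\to(0,\infty]$ a {\em gauge} if $\sigma(k)/k$ is nondecreasing.

\begin{theorem}[Convergence test]\label{test}
For a gauge $\sigma$, the following are equivalent.

(i) $\displaystyle\sum_{k=1}^\infty\frac1{\sigma(k)}<\infty$.

(ii) For every $\lambda>1$ there is $A$ such that every $\C^n$ has a tight frame of $N=\lceil\lambda n\rceil$ vectors with
$$
s_U(k)\le A\sigma(k)\quad\text{for all }1\le k\le N/A .
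$$

(iii) There are a number $A$ and a sequence of tight frames, with $n\to\infty$ and $N/n$ bounded, such that for each fixed $k$ all but finitely many of them satisfy $s_U(k)\le A\sigma(k)$.
\end{theorem}

For example, the growth rate $k\log k\,(\log\log k)^2$ can be attained, while $k\log k\log\log k$ cannot. The range in (ii) includes Kashin's representations of constant level. A frame that has to serve just one value of $k$ can do slightly better.

\begin{theorem}[One threshold]\label{one}

(a) If $n<N$ and $2\le k\le cN/\gamma$, there is a tight frame of $N$ vectors in $\C^n$ with
$$
s_U(k')\le C\gamma\,k'\log k\quad\text{for all }1\le k'\le k .
$$

(b) If $n<N\le\Lambda n$ and $C_\Lambda\le k\le N$, every tight frame of $N$ vectors in $\C^n$ satisfies
$$
s_U(k)\ge c_\Lambda\min\Big\{\frac{k\log k}{\nu},\ \sqrt{\frac{kN}{\log(2N/k)}}\,\Big\}.
$$
\end{theorem}

At a fixed redundancy and for large $n$, the two bounds give
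$$
\min_U s_U(k)\asymp k\log k
$$
whenever $C_\Lambda\le k\le N/(\log^2N\log\log N)$. They also determine the best bound that is linear in $k$, as the count for plain truncation is.

\begin{corollary}\label{linear}
Fix $\lambda>1$, and let $N=\lceil\lambda n\rceil$ with $n$ large. The least $B$ for which some tight frame satisfies $s_U(k)\le Bk$ for all $1\le k\le cN/\gamma$ is of order $\log N$.

In particular, there is a frame in which, for every $\varepsilon\in(0,1)$, every vector has a Kashin's representation of level $C_\lambda\sqrt{\log N/\varepsilon}$ that agrees with its frame representation outside $\varepsilon N$ places.
\end{corollary}

\begin{pf}
Apply part (a) with $k=cN/\gamma$ and part (b) with $k=\sqrt N$. The second claim follows from $s_U(N/K^2)\le BN/K^2$; for $K^2>N$ no change is needed.
\end{pf}

\rem{What remains open}
For a single $k$ above $N/(\log^2N\log\log N)$, the lower bound in Theorem~\ref{one} can be smaller than $\min\{k\log k,N\}$, by a factor of at most $C_\Lambda\sqrt{\log N\log\log N}$. At a large constant level $K$, it shows that $c_\Lambda N/(K\sqrt{\log K})$ changes can be necessary, although only $N/K^2$ coefficients are too large. We do not know whether $\varepsilon n$ changes can suffice for all vectors at a level independent of $n$.

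\section{Computing corrections}\label{s:comp}

All our upper bounds for $s_U$ come from the following statement.

\begin{theorem}[Existence]\label{exist}
Let $n<N$, and let $\sigma$ be a gauge with $\sum_{k\ge1}1/\sigma(k)\le1$. There is a tight frame of $N$ vectors in $\C^n$ such that
$$
s_U(k)\le C_1\gamma\,\sigma(k)\quad\text{for }1\le k\le \frac{N}{C_1\gamma}.
$$
Here $C_1$ is an absolute constant.
\end{theorem}

We will design the kernel of $U$. For each $j$, it will contain enough relations supported on intervals of length about $\gamma\sigma(2^j)$ to flatten any piece of energy $2^j$ inside such an interval. These relations take up a share of the kernel proportional to $2^j/\sigma(2^j)$, and the hypothesis lets the shares add up.

\subsection{Nested subspaces}

We use two known estimates of widths. Below, $g$ is a standard Gaussian vector of the appropriate dimension.

The first is the theorem of Kashin, Garnaev and Gluskin \cite{K,GG}. For $1\le m<N$ there is a subspace $G\subset\R^N$ with $\dim G\le m$ such that, for all $v$,
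\begin{equation}\label{KGG}
\min_{z\in G}\|v-z\|_\infty\le C\sqrt{\frac{\log(eN/m)}{m}}\;\|v\|_2 .
\end{equation}

The second is the low $M^*$ estimate \cite{PT,Go}, in its dual form. For every seminorm $q$ on $\R^d$ and every integer $m\ge1$, there is a subspace $G$ with $\dim G\le m$ such that, for all $v$,
\begin{equation}\label{lowM}
\inf_{z\in G}q(v-z)\le \frac{C_0\,\E q(g)}{\sqrt m}\;\|v\|_2 ,
\end{equation}
where $C_0$ is an absolute constant.

Using \eqref{KGG} separately at each scale would introduce an unbounded logarithmic factor and spoil the convergence test. We avoid this by letting each scale use the relations of all finer scales.

\begin{lemma}[Nested subspaces]\label{nested}
Let $D\ge2$ and $d_{-1}=1$. Let $d_0,d_1,\dots$ be positive integers such that $d_{j-1}$ divides $d_j$ and $d_j\le2D4^j$. Put $\rho_{-1}=1$, and $\rho_j=2^{-j/2}/4$ for $j\ge0$. There are subspaces $L_j\subset\R^{d_j}$, with $L_{-1}=\{0\}$, such that the seminorms
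$$
p_j(v)=\min_{z\in L_j}\|v-z\|_\infty
$$
have the following properties.

(a) $L_j$ contains the direct sum of $d_j/d_{j-1}$ copies of $L_{j-1}$.

(b) $p_j(v)\le\rho_j\|v\|_2$ for all $v$.

(c) $\E p_j(g)\le W$, where $W=C\sqrt{\log D}$.

(d) $\dim L_j/d_j\le C\log D\sum_{i=0}^j2^i/d_i$.
\end{lemma}

\begin{pf}
Define
$$
W_j=1+\sum_{i=0}^j\rho_{i-1}\sqrt{2\log d_i}.
$$
The $\rho_i$ decrease geometrically and $d_i\le2D4^i$. Hence $W_j\le W$ for all $j$, with a suitable constant in the definition of $W$. We argue by induction, and prove (c) in the form $\E p_j(g)\le W_j$. The case $j=-1$ is clear.

Suppose $L_{j-1}$ has been found. Cut $v\in\R^{d_j}$ into consecutive pieces $v^{(l)}$ of length $d_{j-1}$, and put
$$
q(v)=\max_l\,p_{j-1}(v^{(l)}).
$$
This is the $\ell_\infty$ distance from $v$ to $H=L_{j-1}\oplus\dots\oplus L_{j-1}$. By (b), the function $p_{j-1}$ is $\rho_{j-1}$-Lipschitz. Gaussian concentration \cite{L} shows that each $p_{j-1}(g^{(l)})$, once centered, is subgaussian with variance proxy $\rho_{j-1}^2$. There are at most $d_j$ pieces, so
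$$
\E q(g)\le W_{j-1}+\rho_{j-1}\sqrt{2\log d_j}=W_j .
$$
Apply \eqref{lowM} with
$$
m=\lceil C_0^2W^2/\rho_j^2\rceil\le C2^j\log D,
$$
and set $L_j=H+G$. Then (a) and (b) hold. Property (c) follows from $p_j\le q$. Finally,
$$
\frac{\dim L_j}{d_j}\le\frac{\dim L_{j-1}}{d_{j-1}}+\frac m{d_j},
$$
which gives (d).
\end{pf}

\subsection{Correcting on heavy intervals}

\begin{pf}[Proof of Theorem~\ref{exist}]
We may assume $N\ge C_1\gamma$, since otherwise the range of $k$ is empty. With $C_1$ large, this gives $\nu N\ge4$.

\smallskip
{\em The scales.} Since $\sigma$ is nondecreasing, Cauchy's condensation gives $\sum_{j\ge0}2^j/\sigma(2^j)\le2$. Also $\sigma(1)\ge1$. Replace $\sigma(k)$ by the smaller gauge $\min\{\sigma(k),k^2\}$. We then have
$$
k\le\sigma(k)\le k^2,\qquad\sum_{j\ge0}\frac{2^j}{\sigma(2^j)}\le4 .
$$
Let $D=C_2\gamma$ with a large absolute constant $C_2$. Let $d_j$ be the power of two that satisfies
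$$
D\sigma(2^j)\le d_j<2D\sigma(2^j).
$$
Because $\sigma(2k)\ge2\sigma(k)$, the $d_j$ increase strictly, and Lemma~\ref{nested} applies. For $C_2$ large enough, part (d) yields
\begin{equation}\label{rate}
\frac{\dim L_j}{d_j}\le\frac{C\log D}{D}\le\frac\nu4\quad\text{for all }j.
\end{equation}

{\em The frame.} Let $J\ge0$ be the least index with $d_J>N$. Let $N'\le2N$ be the least multiple of $d_{J-1}$ that is at least $N$. For $-1\le j<J$, cut $\{1,\dots,N'\}$ into consecutive intervals of length $d_j$. We call them the intervals of {\em generation} $j$. These partitions are nested.

Take the direct sum of $N'/d_{J-1}$ copies of $L_{J-1}$ and delete the coordinates beyond $N$. This gives a subspace $L'\subset\R^N$, and $\dim L'\le\nu N/2$ by \eqref{rate}. By Lemma~\ref{nested}(a), any vector of $L_j$, placed on an interval of generation $j$ and restricted to the first $N$ coordinates, lies in $L'$.

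Let $L''$ be the subspace from \eqref{KGG} with $m=\lfloor\nu N/2\rfloor$. For $C_1$ large enough,
\begin{equation}\label{global}
\min_{z\in L''}\|v-z\|_\infty\le\tfrac12\quad\text{if }\ \|v\|_2^2\le\frac{N}{C_1\gamma}.
\end{equation}
Choose $L\supset L'+L''$ of dimension $\nu N=N-n$. Let the rows of $U$ be an orthonormal basis of $L^\perp\subset\R^N$. Then $U$ is a tight frame in $\C^n$, and its kernel is $L+iL$.

\smallskip
{\em The correction.} Let $1\le k\le N/(C_1\gamma)$ and $\|x\|_2^2\le k$. Put $b=U^*x$, so that $\|b\|_2^2\le k$.

Suppose first that $k>2^J$. Applying \eqref{global} to $\Re b$ and $\Im b$, we obtain a $1$-correction. Its size is at most
$$
N<d_J\le2D\sigma(k).
$$

Now let $k\le2^J$. If $J=0$, then $\|b\|_\infty\le1$ and there is nothing to do. Otherwise extend $b$ by zeros to length $N'$. Call an interval $I$ of generation $j\ge0$ {\em heavy} if $\|b_I\|_2^2>2^j$. The maximal heavy intervals are disjoint. A coordinate outside their union lies in an interval of generation $0$ that is not heavy, so $|b_i|\le1$ there.

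Every maximal heavy interval $I$ of generation $j$ satisfies
\begin{equation}\label{stop}
2^j<\|b_I\|_2^2\le2^{j+1}.
\end{equation}
Indeed, if $j<J-1$, its parent is not heavy, and if $j=J-1$, we have $k\le2^{j+1}$. By Lemma~\ref{nested}(b), both $p_j(\Re b_I)$ and $p_j(\Im b_I)$ are at most $1/2$. So there is $z_I\in L_j+iL_j$ with $\|b_I-z_I\|_\infty\le1$.

Subtract all the $z_I$ from $b$ and keep the first $N$ coordinates. The result is a $1$-correction of $x$. Since $2^j<\|b_I\|_2^2\le k$ and $\sigma$ is a gauge,
$$
|I|\le2D\sigma(2^j)\le2D\,\frac{\sigma(k)}k\,\|b_I\|_2^2 .
$$
Summing over the maximal heavy intervals bounds the size of the correction by $2D\sigma(k)$.
\end{pf}

In the range $k\le 2^J$, where the correction is local, we have described the following procedure.

\medskip
\noindent\textsc{Algorithm for local correction}

\noindent{\bf Input:} the frame coefficients $b$ of a vector $x$ with $\|x\|_2^2\le k$.

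\noindent{\bf Output:} a $1$-correction of $x$ of size at most $2D\sigma(k)$.
\begin{itemize}
\item Compute $\|b_I\|_2^2$ for all intervals, from the shortest to the longest, and select the maximal heavy ones.
\item On each selected interval, subtract from $\Re b_I$ and $\Im b_I$ their best $\ell_\infty$ approximations in $L_j$.
\end{itemize}
The first step takes $O(N)$ operations. The second consists of linear programs with $O(\gamma\sigma(k))$ variables and constraints in total, whatever the dimension.

\rem{Starting from a given frame}
The proof works for every $b\in\C^N$, and it uses only that $L$ lies in the kernel. Let $V$ be any tight frame of $N$ vectors, and project its vectors onto the orthogonal complement of $V(L+iL)$. The result is a tight frame for a subspace of codimension at most $\nu N$, with the same bound on corrections. Vectors in that subspace keep their original frame coefficients.

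\rem{History}
The selection of maximal heavy intervals is the Calder\'on--Zygmund stopping rule \cite{CZ}, with a threshold that depends on the scale. Subspaces of Kashin type were assembled from local constraints at several scales by Guruswami, Lee and Razborov \cite{GLR}. The closest question we know is whether the kernel of a frame of constant level can be spanned by sparse vectors \cite{GLW}. For random sparse biregular matrices the answer is negative \cite{GMM}. That question concerns a basis of the kernel, whereas ours concerns the support of the relation that a given vector needs.

\subsection{Typical vectors}

For most vectors the logarithm in Corollary~\ref{linear} is unnecessary.

\begin{theorem}\label{typical}
Let $U$ be the frame constructed above, with $N\le2n$, and let $K^2\ge C\gamma$. If $x$ is uniformly distributed on the unit sphere of $\C^n$, then the smallest $K/\sqrt N$-correction of $x$ has expected size at most $e^{-cK^2}N$.
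\end{theorem}

\begin{pf}
Rescale so that $\|x\|_2^2=k=N/K^2$ and the threshold is $1$. We may assume $k\ge1$. For an interval $I$ of generation $j\ge-1$, define the seminorm
$$
f_I(x)=p_j(\Re b_I)+p_j(\Im b_I),\qquad b=U^*x .
$$
It is $2\rho_j$-Lipschitz.

For a standard Gaussian vector $g$ in $\R^{2n}=\C^n$, the real and imaginary parts of $(U^*g)_I$ are centered Gaussian vectors with covariance at most the identity. Jensen's inequality and Lemma~\ref{nested}(c) give $\E f_I(g)\le2W$. Since $\E\|g\|_2\ge\sqrt n$, we obtain
$$
\E f_I(x)\le2W\sqrt{k/n}\le 3W/K\le\tfrac12 .
$$
Call $I$ {\em bad} if $f_I(x)>1$. By concentration on the sphere \cite{L},
$$
\P\{I\text{ is bad}\}\le2\exp(-cK^22^j).
$$

If some interval of generation $J-1$ is bad, we use \eqref{global} and change at most $N<d_J$ coefficients. Otherwise, consider the family of parents of bad intervals. Its maximal members are disjoint and are not bad, so $b$ can be corrected on each of them. Outside their union no singleton is bad, and so $|b_i|\le1$ there.

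In both cases we can charge at most $d_{j+1}\le2D4^{j+1}$ changes to each bad interval of generation $j$. Each generation has at most $2N$ intervals. The expected size is therefore at most
$$
8DN\sum_{j\ge-1}4^{j+1}\exp(-cK^22^j).
$$
As $D=C_2\gamma$ and $K^2\ge C\gamma$, this is at most $e^{-cK^2/4}N$ when $C$ is large.
\end{pf}

\section{Lower bounds for arbitrary frames}\label{s:low}

Let $U$ be any tight frame with $N\le\Lambda n$, and put $\tau=n/N$. Its Gram matrix $P=U^*U$ is an orthogonal projection of rank $n$.

Suppose that $s$ changes suffice at energy $k$. We will show that peaks of height $h$ force a fraction of order $k/s$ of $\sum|P_{ij}|^2$ to come from entries of size about $k/(sh)$. Different heights call for different entries, and the total is limited.

\subsection{The scales of the Gram matrix}

For $\beta>0$, we measure the weight of the entries of size about $\beta$ by
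$$
F(\beta)=\frac1n\sum_{i\ne j}|P_{ij}|^2\min\Big\{\frac{|P_{ij}|}{\beta},\frac{\beta}{|P_{ij}|}\Big\},
$$
where zero entries are omitted.

\begin{lemma}\label{budget}
If $0<\beta_{l+1}\le\beta_l/2$ for all $l$, then $\sum_lF(\beta_l)\le4(1-\tau)$.
\end{lemma}

\begin{pf}
For each $t>0$, comparison with two geometric series gives $\sum_l\min\{t/\beta_l,\beta_l/t\}\le4$. Next, $\sum_{i,j}|P_{ij}|^2=n$, while
\begin{equation}\label{diag}
\sum_iP_{ii}^2\ge\frac1N\Big(\sum_iP_{ii}\Big)^2=\tau n .
\end{equation}
So the off-diagonal entries contribute at most $(1-\tau)n$.
\end{pf}

The next lemma is all that we use about corrections. It says that large frame coefficients can be corrected cheaply only if they come with many coefficients of moderate size. We write $t_+=\max\{t,0\}$.

\begin{lemma}\label{balance}
Suppose that $x$ has a $1$-correction of size at most $s$, and let $b=U^*x$. Then for every $\theta>0$,
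\begin{equation}\label{bal}
\frac12\sum_{|b_i|\ge2}|b_i|^2\le\theta s+\sum_{i=1}^N\big(\min\{|b_i|,1\}-\theta\big)_+ .
\end{equation}
\end{lemma}

\begin{pf}
Let $a$ be the correction, and let $T=\{i:a_i\ne b_i\}$. We have $\langle a-b,b\rangle=\langle Ua-x,x\rangle=0$. Hence
$$
\sum_{i\in T}|b_i|^2=\sum_{i\in T}a_i\overline{b_i}\le\sum_{i\in T}|b_i| .
$$
The set $T$ contains every index with $|b_i|>1$. Therefore
$$
\sum_{|b_i|>1}\big(|b_i|^2-|b_i|\big)\le\sum_{i\in T,\ |b_i|\le1}|b_i| .
$$
On the left, use $t^2-t\ge t^2/2$ for $t\ge2$. On the right, use $t\le\theta+(t-\theta)_+$.
\end{pf}

\subsection{Peaks of a given height}

We need the Fuk--Nagaev inequality \cite[Corollary~1.8]{N}, applied to real and imaginary parts. If $Y=\sum\zeta_j$ is a sum of independent mean zero complex random variables with $\sum\E|\zeta_j|^2\le v$, then for $t>0$,
$$
\P\{|Y|>t\}\le\frac{C}{t^3}\sum_j\E|\zeta_j|^3+4e^{-ct^2/v}.
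$$
Integration over $t>\theta$ gives
\begin{equation}\label{FN}
\E(|Y|-\theta)_+\le\frac{C}{\theta^2}\sum_j\E|\zeta_j|^3+\frac{Cv}{\theta}e^{-c\theta^2/v}.
\end{equation}

\begin{lemma}[One height]\label{height}
There is $\alpha_\Lambda>0$ with the following property. Let $1\le k\le N$ and $s>0$ satisfy
\begin{equation}\label{range}
s_U(k)\le s\le\alpha_\Lambda\sqrt{\frac{kN}{\log(2N/k)}},
\end{equation}
and put $\theta=\tau k/(512s)$. Then
$$
F(\theta/h)\ge c\,\tau\theta\quad\text{whenever }\ 8/\tau\le h\le\sqrt{k/8}.
$$
\end{lemma}

\begin{pf}
Put $\kappa=k/8$, $\beta=\theta/h$ and $p=\kappa/(h^2n)$. Note that $p\le1$. Let $\xi_1,\dots,\xi_N$ be independent, equal to $1$ or $-1$ with probability $p/2$ each, and equal to $0$ otherwise. Consider
$$
x=h\sum_j\xi_ju_j,\qquad b_i=h\sum_jP_{ij}\xi_j .
$$
Then $\E\|x\|_2^2=ph^2n=\kappa$. Inequality \eqref{bal} holds on the event $\mathcal A=\{\|x\|_2^2\le k\}$. We estimate the expectations of its two sides.

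\smallskip
{\em The left side.} Fix $i$ with $P_{ii}\ge\tau/2$, so that $hP_{ii}\ge2$. Condition on $\xi_i\ne0$. The conditional mean of $\|x\|_2^2$ is at most $h^2+\kappa\le k/4$, so $\mathcal A$ has conditional probability at least $3/4$. Whatever the other $\xi_j$ are, at least one sign of $\xi_i$ gives $|b_i|\ge hP_{ii}$. Consequently,
$$
\P\big(\mathcal A\cap\{|b_i|\ge hP_{ii}\}\big)\ge p/4 .
$$
The indices with $P_{ii}<\tau/2$ contribute at most $\tau n/4$ to the sum of squares in \eqref{diag}. Hence
\begin{equation}\label{left}
\E\Big[\mathbf 1_{\mathcal A}\,\frac12\sum_{|b_i|\ge2}|b_i|^2\Big]\ge\frac{ph^2}8\cdot\frac{3\tau n}4=\frac{6\tau\kappa}{64}.
\end{equation}

{\em The right side.} Its first term is $\theta s=\tau\kappa/64$. Write
$$
b_i=hP_{ii}\xi_i+X_i+Y_i,
$$
where $X_i$ collects the terms with $j\ne i$ and $|P_{ij}|>\beta$, and $Y_i$ collects the other terms with $j\ne i$. Then
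$$
\big(\min\{|b_i|,1\}-\theta\big)_+\le|\xi_i|+|X_i|+(|Y_i|-\theta)_+ .
$$
Since $h\ge8/\tau$,
$$
\sum_i\E|\xi_i|=pN=\frac{\kappa}{h^2\tau}\le\frac{\tau\kappa}{64}.
$$
For the large entries, the triangle inequality gives
$$
\E|X_i|\le\frac{ph^2}{\theta}\sum_{j\ne i,\ |P_{ij}|>\beta}|P_{ij}|^2\,\frac{\beta}{|P_{ij}|}.
$$
For the small entries, note that $\sum_j|P_{ij}|^2=P_{ii}\le1$. We may thus use \eqref{FN} with $v=ph^2=\kappa/n$, which gives
\begin{multline*}
\E(|Y_i|-\theta)_+\le\frac{Cph^2}{\theta}\sum_{j\ne i,\ |P_{ij}|\le\beta}|P_{ij}|^2\,\frac{|P_{ij}|}{\beta}\\
+\frac{Cv}\theta e^{-c\theta^2/v}.
\end{multline*}
Summing over $i$ and comparing with \eqref{left}, we arrive at
\begin{equation}\label{both}
\frac{6\tau\kappa}{64}\le\frac{2\tau\kappa}{64}+\frac{C\kappa}{\theta}F(\beta)+\frac{C\kappa}{\tau\theta}e^{-c\theta^2/v}.
\end{equation}

{\em The last term.} Put $q=N/k\ge1$, so that $v=1/(8\tau q)$. By \eqref{range},
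$$
\theta\ge R\sqrt{\frac{\log(2q)}q},\qquad R=\frac1{512\Lambda\alpha_\Lambda}.
$$
For $R\ge2$, the last term of \eqref{both} is therefore at most
$$
C\Lambda\kappa\sqrt q\,(2q)^{-8cR^2/\Lambda}.
$$
Choose $\alpha_\Lambda$ so small that this is at most $\kappa/(64\Lambda)\le\tau\kappa/64$ for all $q\ge1$. Then \eqref{both} gives $CF(\beta)/\theta\ge3\tau/64$, as required.
\end{pf}

\subsection{Summing over the heights}

\begin{pf}[Proof of Theorem~\ref{one}]
(a) Let $\sigma(t)=t(1+\log k)$ for $t\le k$, and $\sigma(t)=\infty$ for $t>k$. This is a gauge, and the sum of its reciprocals over the positive integers is at most $1$. Apply Theorem~\ref{exist}.

(b) If $s_U(k)$ is at least the right side of \eqref{range}, we are done. Otherwise take any $s>s_U(k)$ that satisfies \eqref{range}. For $k\ge C_\Lambda$, the interval $[8\Lambda,\sqrt{k/8}]$ contains at least $\frac14\log k$ powers of two. Use each of them as $h$ in Lemma~\ref{height}, and add the results by Lemma~\ref{budget}. This gives
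$$
\frac{\log k}4\cdot\frac{c\,\tau^2k}{512\,s}\le4\nu .
$$
Thus $s\ge c\Lambda^{-2}\nu^{-1}k\log k$. It remains to let $s$ decrease to $s_U(k)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{test}]
To deduce (ii) from (i), apply Theorem~\ref{exist} to a suitable multiple of $\sigma$. Here $\gamma$ is bounded in terms of $\lambda$, because $\nu\ge1-1/\lambda$. Clearly (ii) implies (iii).

Assume (iii), with $N\le\Lambda n$ along the sequence. We may suppose that $\sigma$ is finite, since otherwise (i) is trivial. Fix $j_0$ with $2^{j_0}/\sqrt8\ge8\Lambda$, and let $j_1\ge j_0$ be arbitrary. For $j_0\le j\le j_1$, put
$$
k_j=4^j,\qquad s_j=A\sigma(4^j),\qquad h_j=2^j/\sqrt8 .
$$
A frame far enough along the sequence satisfies $k_j\le N$ and \eqref{range} for all these pairs $(k_j,s_j)$ at once. Fix such a frame.

The numbers $\theta_j=\tau k_j/(512s_j)$ do not increase, because $\sigma$ is a gauge. So $\beta_j=\theta_j/h_j$ satisfies $\beta_{j+1}\le\beta_j/2$. Lemmas~\ref{height} and~\ref{budget} give $c\tau\sum_j\theta_j\le4$, and hence
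$$
\sum_{j=j_0}^{j_1}\frac{4^j}{\sigma(4^j)}\le CA\Lambda^2 .
$$
The bound does not depend on $j_1$. Since $\sigma$ is nondecreasing, the terms $1/\sigma(k)$ with $4^j\le k<4^{j+1}$ add up to at most $3\cdot4^j/\sigma(4^j)$. This proves (i).
\end{pf}

\rem{Approximate corrections}
The lower bounds do not depend on the representation being exact. Suppose that we ask only for $\|Ua-x\|_2\le\tau\|x\|_2/512$. Then $|\langle a-b,b\rangle|\le\tau k/512$. This adds $\tau\kappa/64$ to the right side of \eqref{both}, and Lemma~\ref{height} survives with a smaller constant.

This may be compared with the truncation lemma of \cite{LV}. Under the uncertainty principle, it achieves a relative error $\eta<1$ with at most $k$ changes. Reducing that error to a small constant already takes of order $k\log k$ changes in the range where the bounds of Theorem~\ref{one} match, and this is enough to remove the error altogether.

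\end{document}
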